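\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\ep}{\epsilon}

\title{A Short Proof for Unbiased Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A homophily measure quantifies how strongly the edges of a labeled graph stay within classes. Mironov and Prokhorenkova introduced \emph{unbiased homophily} and proved that it is at once continuous, strictly monotone, and calibrated on fully homophilic, fully heterophilic, and randomized graphs. We give a simpler proof of their theorem in its full generality. We write the measure as a function of two numbers: the fraction of heterophilic edges and the ratio of its expected value to its observed value. This function is visibly monotone in each argument. Calibration then follows by setting the ratio to $0$, $1$, and $\infty$, and both kinds of monotonicity follow from one chain of two inequalities. The proof uses no calculus.
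\end{abstract}

\section{Introduction}

In many graphs, the nodes are divided into classes, such as the topics of papers or the countries of users. An edge is \emph{homophilic} if both of its ends lie in one class and \emph{heterophilic} otherwise. A \emph{homophily measure} summarizes the balance between the two kinds of edges in a single number. To be useful for comparing datasets, this number should keep its meaning when the number of classes or their sizes change.

\citet{platonov} turned this requirement into a list of properties, building on a similar analysis of classification measures~\cite{gosgens}. None of the measures they examined satisfied the whole list, and they asked whether any measure does. \citet{mironov} gave a positive answer for undirected graphs by constructing \emph{unbiased homophily}. Their proof is, to our knowledge, the only one in the literature.

Most of that proof is devoted to monotonicity. The measure is a sum of two terms, and it has to grow under two operations: adding homophilic edges and removing heterophilic ones. The original argument studies each term under each operation, in one case by differentiation, and then combines the four outcomes.

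We show that the two terms need not be studied separately. The first is an increasing function of a certain ratio $r$, and the second is determined by the same ratio and the fraction $q$ of heterophilic edges. In these variables, the whole measure is increasing in $r$ and non-increasing in $q$. It remains to observe that both operations lower $q$ and raise $r$, unless $r$ stays at zero.

As a result, we obtain a short algebraic proof of the same theorem, for the same measure, with all strict inequalities and degenerate cases included. The proof is contained entirely in Appendix~\ref{sec:proof} and relies on no earlier result.

\section{Background on Homophily Measures}\label{sec:background}

Let $G=(V,E)$ be an undirected graph with at least one edge and with node labels in $\{1,\dots,m\}$. Loops and parallel edges are allowed. If the edges have non-negative weights, all fractions of edges below are taken by weight. We write $[x]_+=\max\{x,0\}$ and denote by $E_{ij}$ the matrix whose only non-zero entry is a $1$ in position $(i,j)$.

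\begin{definition}
The \emph{normalized class adjacency matrix} of $G$ is the symmetric matrix $C=(c_{ij})$ in which $c_{ii}$ is the fraction of edges inside class $i$, and $2c_{ij}$, for $i\ne j$, is the fraction of edges between classes $i$ and $j$.
\end{definition}

As in~\cite{mironov}, we work on the set $M$ of all symmetric non-negative real matrices, of any size, that have total sum $1$ and at least two non-zero entries. The last condition excludes graphs whose edges all lie inside a single class. A \emph{homophily measure} is a function $h\colon M\to\R$. We denote the fraction of heterophilic edges by
\[
q=\sum_{i\ne j}c_{ij}=1-\sum_i c_{ii}.
\]

\textbf{Edge homophily}~\cite{zhu} equals $1-q$. It is monotone, but its value on randomized graphs depends on the class balance.

\textbf{Adjusted homophily}~\cite{platonov}, which is the assortativity coefficient of \citet{newman}, corrects edge homophily for chance. The correction costs both monotonicity and a common value on fully heterophilic graphs.

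\textbf{Unbiased homophily}~\cite{mironov} with parameter $\alpha$ is
\begin{equation}\label{eq:unb}
h_{unb}^{\alpha}(C)=\frac{\sum_{i<j}\big(\sqrt{c_{ii}c_{jj}}-c_{ij}\big)}{\sum_{i<j}\big(\sqrt{c_{ii}c_{jj}}+c_{ij}\big)}+\alpha\min\Big(\sum_i\sqrt{c_{ii}},\,1\Big).
\end{equation}
For two classes, the first term is Yule's coefficient of colligation~\cite{yule} of the table $C$.

\section{Desirable Properties of Homophily Measures}\label{sec:properties}

We state the properties in the formal version of~\cite[Appendix~C]{mironov}. The first five go back to~\cite{platonov}, and the last two were added in~\cite{mironov}. Throughout, $C$ ranges over $M$, and $R_{min},R_{max},R_{base}$ are constants independent of $C$ and $m$.

\begin{property}\label{prop:mono}
\emph{Monotonicity} means that $h(C')>h(C)$ whenever $C'\in M$ arises from $C$ in one of two ways:
\begin{itemize}
\item[(a)] \emph{adding homophilic edges}: $q>0$ and $C'=(1-\ep)C+\ep E_{kk}$, where $0<\ep<1$;
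\item[(b)] \emph{removing heterophilic edges}: $q<1$ and $C'=(1+\ep)C-\frac{\ep}{2}(E_{kl}+E_{lk})$, where $k\ne l$ and $0<\ep\le 2(1+\ep)c_{kl}$.
\end{itemize}
\end{property}

These two parts are called \emph{homo-monotonicity} and \emph{hetero-monotonicity}.\footnote{The condition $C'\in M$ fails only if (b) leaves a single non-zero entry, in which case~\eqref{eq:unb} is undefined. If such a matrix is given the value $R_{max}$, then $h(C')>h(C)$ follows from maximal agreement.}

\begin{property}
\emph{Minimal agreement} means that $h(C)\ge R_{min}$, with equality exactly when $q=1$.
\end{property}

\begin{property}\label{prop:max}
\emph{Maximal agreement} means that $h(C)\le R_{max}$, with equality exactly when $q=0$.
\end{property}

\begin{property}
\emph{Empty class tolerance} means that appending a zero row and a zero column to $C$ preserves $h(C)$.
\end{property}

\begin{property}
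\emph{Constant baseline} means that $h(\rand(C))=R_{base}$, where $\rand(C)_{ij}=a_ia_j$ and $a_i=\sum_j c_{ij}$.
\end{property}

The matrix $\rand(C)$ models a random rewiring that preserves the degrees. It belongs to $M$, since a symmetric matrix with two non-zero entries has at least two non-zero rows.

\begin{property}
\emph{Class symmetry} means that applying one permutation to both the rows and the columns of $C$ preserves $h(C)$.
\end{property}

\begin{property}\label{prop:cont}
\emph{Continuity} means that, for each $m$, the value $h(C)$ depends continuously on $C$.
\end{property}

\section{Unbiased Homophily in Two Variables}

In this section, we present the formula behind our proof, state the results, and compare the argument with the original one.

\subsection{Formula and Main Result}

Along with $q$, consider
\begin{equation}\label{eq:pr}
p=\sum_{i\ne j}\sqrt{c_{ii}c_{jj}},\qquad r=\frac pq\in[0,\infty].
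\end{equation}
It turns out that $h_{unb}^{\alpha}(C)=F(q,r)$, where
\begin{equation}\label{eq:F}
F(q,r)=1-\frac{2}{1+r}+\alpha\sqrt{1-q\,[1-r]_+}\,.
\end{equation}
We regard $F$ as a function on all of $[0,1]\times[0,\infty]$, with the natural value $F(q,\infty)=1+\alpha$.

\paragraph{Interpretation} Following~\cite{mironov}, one can read $p$ as the fraction of heterophilic edges that the diagonal of $C$ would predict if edges ignored labels. So $r$ compares the expected fraction with the observed one. For $r\ge1$, the measure depends on $r$ alone. For $r<1$, it also responds to $q$, and this breaks the ties among matrices with $r=0$.

\paragraph{Theoretical guarantees} The following is Theorem~5.1 of~\cite{mironov}. We prove it, together with the identity $h_{unb}^{\alpha}(C)=F(q,r)$, in Appendix~\ref{sec:proof}.

\begin{theorem}[Mironov and Prokhorenkova]\label{thm:main}
Let $\alpha>0$. Then $h_{unb}^{\alpha}$ is well defined on $M$ and satisfies Properties~\ref{prop:mono}--\ref{prop:cont} with $R_{max}=1+\alpha$, $R_{base}=\alpha$, and $R_{min}=-1$.
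\end{theorem}

For applications, \citet{mironov} recommend $\alpha=0$, and their Theorem~5.2 says that the properties then hold outside some degenerate cases. Our argument also recovers this conclusion, in the following explicit form (see Appendix~\ref{sec:proof-zero}).

\begin{theorem}\label{thm:zero}
The measure $h_{unb}^{0}$ satisfies Properties~\ref{prop:max}--\ref{prop:cont} with $R_{max}=1$ and $R_{base}=0$. Moreover, $h_{unb}^{0}(C)\ge-1$, with equality exactly when $C$ has at most one positive diagonal entry. For $C,C'$ as in Property~\ref{prop:mono}, we have $h_{unb}^{0}(C')\ge h_{unb}^{0}(C)$, with equality exactly when $C'$ has at most one positive diagonal entry.
\end{theorem}

\subsection{Comparison with the Original Proof}

The delicate part of Theorem~\ref{thm:main} concerns the sum $s=\sum_i\sqrt{c_{ii}}$. Adding homophilic edges to one class raises one summand and, because of normalization, shrinks the others. As noted in~\cite[Appendix~D]{mironov}, the sum can go down.

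\paragraph{Example} Let $c_{11}=c_{22}=0.4$ and $c_{12}=c_{21}=0.1$. Operation (a) with $k=1$ and $\ep=0.9$ produces the diagonal $(0.94,\,0.04)$, so $s$ drops from about $1.26$ to about $1.17$.

\medskip

The proof in~\cite[Appendix~E]{mironov} handles this by differentiating $s$ at $\ep=0$ and checking that the result, $\frac12\big(c_{kk}^{-1/2}-s\big)$, is positive when $s\le1$. On this route, one must also pass from $\ep=0$ to a finite step, which may cross the threshold $s=1$, and allow for $c_{kk}=0$, where the derivative is infinite. Three further arguments treat the remaining combinations of a term and an operation, two of them by cross-multiplying fractions. Finally, each operation has its own case analysis for strictness.

In our variables, $s^2=1-q(1-r)$. Lowering $q$ and raising $r$ can work against each other only when $r>1$, and this is precisely the range that the minimum in~\eqref{eq:unb} discards. Hence we never have to compute how either term of~\eqref{eq:unb} changes under an operation. The derivative, the threshold crossing, the case $c_{kk}=0$, and the cross-multiplications all disappear, and strictness is settled once for both operations.

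Some ingredients are borrowed. The expansion of $s^2$ appears in~\cite[Appendix~G]{mironov}, where it gives a convenient way to compute the first term of~\eqref{eq:unb}; it plays no role in the proof of the theorem there. Our step is to apply it to the second term. Writing the first term through $r$ mirrors the classical expression of Yule's coefficient through the square root of the odds ratio. The checks of constant baseline, empty class tolerance, class symmetry, and continuity were already immediate and are essentially those of~\cite{mironov}.

\section{Conclusion}

We have given a short proof that unbiased homophily has all the desirable properties. The measure depends on a graph only through two numbers and is monotone in each, and adding homophilic or removing heterophilic edges moves both numbers in the right direction. The argument uses little about the function $F$ beyond this monotonicity and its values at $r=0,1,\infty$, so it may also help in designing other measures with the same guarantees.

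\begin{thebibliography}{6}

\bibitem[Platonov et~al.(2023)]{platonov}
Oleg Platonov, Denis Kuznedelev, Artem Babenko, and Liudmila Prokhorenkova.
Characterizing graph datasets for node classification: Homophily--heterophily dichotomy and beyond.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2209.06177.

\bibitem[G{\"o}sgens et~al.(2021)]{gosgens}
Martijn G{\"o}sgens, Anton Zhiyanov, Alexey Tikhonov, and Liudmila Prokhorenkova.
Good classification measures and how to find them.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2201.09044.

\bibitem[Mironov and Prokhorenkova(2025)]{mironov}
Mikhail Mironov and Liudmila Prokhorenkova.
Revisiting graph homophily measures.
In \emph{Proceedings of the Third Learning on Graphs Conference}, PMLR 269:1:1--1:22, 2025. Theorem and appendix numbers refer to arXiv:2412.09663.

\bibitem[Zhu et~al.(2020)]{zhu}
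Jiong Zhu, Yujun Yan, Lingxiao Zhao, Mark Heimann, Leman Akoglu, and Danai Koutra.
Beyond homophily in graph neural networks: Current limitations and effective designs.
In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Newman(2003)]{newman}
Mark E.~J. Newman.
Mixing patterns in networks.
\emph{Physical Review E}, 67(2):026126, 2003.

\bibitem[Yule(1912)]{yule}
G.~Udny Yule.
On the methods of measuring association between two attributes.
\emph{Journal of the Royal Statistical Society}, 75(6):579--652, 1912.

\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $C\in M$, and let $p$ and $r$ be as in~\eqref{eq:pr}. Note that $p>0$ exactly when $C$ has at least two positive diagonal entries, which is the case if $q=0$. Thus $p+q>0$, both~\eqref{eq:unb} and $r$ are well defined, and $r=\infty$ exactly when $q=0$.

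The first term of~\eqref{eq:unb} is $\frac{p-q}{p+q}=1-\frac2{1+r}$. Since $\big(\sum_i\sqrt{c_{ii}}\big)^2=1-q+p$, the minimum in~\eqref{eq:unb} equals $\sqrt{1-[q-p]_+}$. Therefore,
\[
h_{unb}^{\alpha}(C)=1-\frac{2}{1+r}+\alpha\sqrt{1-q\,[1-r]_+}=F(q,r).
\]
As $[1-r]_+$ lies in $[0,1]$ and is non-increasing in $r$, the function $F$ is strictly increasing in $r$ and non-increasing in $q$. In addition, $F(q,0)=-1+\alpha\sqrt{1-q}$ is strictly decreasing in $q$.

\paragraph{Maximal agreement} We have $F(q,r)\le F(q,\infty)=1+\alpha$, with equality exactly when $r=\infty$, that is, when $q=0$.

\paragraph{Minimal agreement} If $q<1$, then $F(q,r)\ge F(q,0)>-1$. If $q=1$, then the diagonal of $C$ vanishes, so $r=0$ and $F(q,r)=-1$.

\paragraph{Constant baseline} A matrix with entries $a_ia_j$ has $p=q$, so its homophily is $F(q,1)=\alpha$.

\paragraph{Monotonicity} Let $p',q',r'$ correspond to $C'$. In both operations $q>0$, so $r$ is finite. We claim that $q'<q$, and that $r'>r$ if $r>0$.
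\begin{itemize}
\item[(a)] Here $q'=(1-\ep)q<q$. Also $c'_{ii}\ge(1-\ep)c_{ii}$ for all $i$, strictly for $i=k$. If $r>0$, then $c_{jj}>0$ for some $j\ne k$, so $p'>(1-\ep)p$ and $r'>r$.
\item[(b)] Here $q'=q-\ep(1-q)<q$ and $p'=(1+\ep)p$, so $r'>r$ if $r>0$.
\end{itemize}
In particular, $r'\ge r$ in all cases, and
\[
F(q',r')\ \ge\ F(q',r)\ \ge\ F(q,r).
\]
The first inequality is strict if $r>0$, and the second is strict if $r=0$.

\paragraph{Empty class tolerance, class symmetry, and continuity} Adding an empty class or permuting the classes changes neither $p$ nor $q$. The expression~\eqref{eq:unb} is continuous because its denominator $(p+q)/2$ is positive on $M$. \qed

\section{Proof of Theorem~\ref{thm:zero}}\label{sec:proof-zero}

The measure $h_{unb}^{0}(C)=1-\frac{2}{1+r}$ is strictly increasing in $r$ and takes the values $-1,0,1$ at $r=0,1,\infty$. Properties~\ref{prop:max}--\ref{prop:cont} follow as in Appendix~\ref{sec:proof}, where their verification did not use $\alpha>0$. We also showed there that $r'>r$ whenever $r>0$. Hence $r'\ge r$, with equality exactly when $r'=0$. Both equality statements now follow, since the ratio vanishes exactly on matrices with at most one positive diagonal entry. \qed

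\end{document}
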